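# Log-Supermodular Sums over Parity Families of Sets

Claude

*Autonomous unpublished manuscript*

Goemans and Ramakrishnan proved that minimizing a submodular function over a parity family amounts to forcing one element into the set and one element out. We show that their theorem is the zero-temperature limit of an inequality for all log-supermodular (FKG) weights. Let $S\neq\emptyset,V$ belong to a parity family $\mathcal G$ on a groundset $V$ of size $n$. Then there are $a\in S$ and $b\notin S$ such that the sets containing $a$ but not $b$ have total weight at most $2^{O(\log^3 n)}$ times that of $\mathcal G$. The factor does not depend on the weights, so the inequality applies to arbitrarily rare events.

A version that forces boundedly many elements, and covers all but a small fraction of the weight, holds for the sets on which a polynomial of bounded degree over an abelian group is nonzero. This includes any fixed number of congruences modulo a fixed prime power. Consequently, approximate counting and sampling over these families reduce, in randomized quasi-polynomial time, to the same tasks over lattice families. For planar ferromagnets without external field, the resulting algorithms are unconditional.

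## 1. Introduction

A submodular function $f$ and an inverse temperature $\beta>0$ assign to each set $S$ the weight $e^{-\beta f(S)}$. Such weights are called log-supermodular. They are the weights to which the FKG inequality [5] applies. They include ferromagnetic Ising models with arbitrary fields, random-cluster measures with $q\ge1$, and the uniform measure on the ideals of a partial order. Minimizing $f$ is the case $\beta\to\infty$ of summing these weights.

For minimization, much is known about restricting the problem to a family of sets. Padberg and Rao [19] found minimum odd cuts. Grötschel, Lovász and Schrijver [11] treated triple families, and Goemans and Ramakrishnan [7] the larger class of parity families. Nägele, Sudakov and Zenklusen [18] handled congruences modulo a prime power, and Mizutani [17] the complements of hierarchical lattices. The last three results rest on one phenomenon: once a few suitable elements are forced in or out, the constrained optimum is an unconstrained optimum.

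We ask whether this phenomenon survives at finite $\beta$. A family may have exponentially small probability, spread over exponentially many members, and its optimal members may carry a negligible share of it. Comparing each sum with its largest term gives only an inequality with a factor $2^n$. We show that the phenomenon does survive, with a quasi-polynomial factor that is independent of $f$ and $\beta$. Letting $\beta\to\infty$ recovers the characterizations of the optimum in [7, 17, 18]. At finite $\beta$, we obtain three consequences for every log-supermodular measure.

- The two-element marginals determine the probability of every parity family within a quasi-polynomial factor. For a positive symmetric measure and proper families, a single tree suffices.
- A linear identity that holds with sufficiently high probability follows from equalities between single coordinates, or between a coordinate and a constant, that hold with high probability.
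- Approximate counting and sampling under parity or prime-power congruence constraints reduce, in quasi-polynomial time, to the problems with a bounded number of elements forced.

We do not know whether the factor can be made polynomial.

The proof has two ingredients. First, we generate all the relevant conditional measures from one source of randomness. For each outcome, this produces a submodular function whose values estimate restricted sums, and we can uncross these estimates. Each use of an estimate carries an error, so the argument of [7], which involves exponentially many sets, cannot be repeated as it stands. The second ingredient is that logarithmically many sets always suffice.

Section 2 states the results. Section 3 gives examples and applications, and discusses earlier work. The main proofs are in Section 4, and the algorithms are in Section 5. Section 6 shows that positive association cannot replace log-supermodularity.

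## 2. Definitions, Preliminaries and Results

Let $V=\{1,\dots,n\}$ with $n\ge1$. A *lattice family* is a family $\mathcal C\subseteq2^V$ closed under union and intersection. Following [7], a subfamily $\mathcal G\subseteq\mathcal C$ is a *parity family* if, for all $A,B\in\mathcal C\setminus\mathcal G$,
$$A\cap B\in\mathcal G\iff A\cup B\in\mathcal G .$$
The odd members of $\mathcal C$ form a parity family. So do the even members, and so does the complement in $\mathcal C$ of any lattice family or antichain.

A function $\mu:2^V\to\mathbb R_{\ge0}$, not identically zero, is *log-supermodular* if
$$\mu(A)\,\mu(B)\le\mu(A\cap B)\,\mu(A\cup B)\qquad\text{for all }A,B\subseteq V. \tag{1}$$
Its *support* $\mathcal C=\{S:\mu(S)>0\}$ is then a lattice family, on which $-\log\mu$ is submodular. The *weight* of a family $\mathcal H$ is $\mu(\mathcal H)=\sum_{S\in\mathcal H}\mu(S)$. We do not assume that the total weight is 1.

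For disjoint $A,B\subseteq V$, let
$$\mathcal C_{AB}=\{S\in\mathcal C: A\subseteq S,\ S\cap B=\emptyset\}.$$
We call this lattice family a *$d$-cylinder* if $|A|,|B|\le d$, and we write $\mathcal C_{ab}$ when $A=\{a\}$ and $B=\{b\}$. Cylinders are indexed by the pairs $(A,B)$, so there are at most
$$N=(n+1)^{2d}$$
of them. Throughout, $d\ge1$. We also set
$$K(n)=(n+1)^2\left(9\,(n+1)^{2\ell}\right)^{2\ell},\qquad \ell=\lfloor\log_2(n+2)\rfloor,$$
so that $K(n)=2^{O(\log^3n)}$.

Our main result is the following.

**Theorem 1.** *Let $\mu$ be log-supermodular with support $\mathcal C$, and let $\mathcal G\subseteq\mathcal C$ be a parity family. Then there is a lattice family $\mathcal L\subseteq\mathcal C\setminus\mathcal G$, possibly empty and obtained from $\mathcal C$ by deleting 1-cylinders, such that*
$$\mu(\mathcal C\setminus\mathcal L)\le K(n)\,\mu(\mathcal G).$$
*In particular, every $S\in\mathcal G$ lies in a 1-cylinder of weight at most $K(n)\mu(\mathcal G)$. If $S\notin\{\emptyset,V\}$, there are $a\in S$ and $b\notin S$ with*
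$$\mu(\mathcal C_{ab})\le K(n)\,\mu(\mathcal G).$$

This gives a two-sided estimate. For nonempty $\mathcal G$, let
$$\tau=\max_{S\in\mathcal G}\ \min\{\mu(\mathcal Q):\mathcal Q\text{ is a 1-cylinder containing }S\}.$$
The 1-cylinders of weight at most $\tau$ cover $\mathcal G$, so
$$\tau/K(n)\le\mu(\mathcal G)\le(n+1)^2\,\tau. \tag{2}$$
Thus the same $O(n^2)$ cylinder weights estimate the weights of all parity subfamilies of $\mathcal C$.

We derive Theorem 1 from a statement about a wider class of families. A subfamily $\mathcal G$ of a lattice family $\mathcal C$ has *order $(d,k)$* if the following hold for every $S\in\mathcal G$ and every $\mathcal T\subseteq\mathcal C$.

- **(D)** Suppose that all members of $\mathcal T$ are subsets of $S$, and that every $A\subseteq S$ with $|A|\le d$ is contained in one of them. Then $T_1\cap\dots\cap T_r\in\mathcal G$ for some $T_1,\dots,T_r\in\mathcal T$ with $1\le r\le k$.
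- **(U)** Suppose that all members of $\mathcal T$ are supersets of $S$, and that every $B\subseteq V\setminus S$ with $|B|\le d$ is disjoint from one of them. Then $T_1\cup\dots\cup T_r\in\mathcal G$ for some $T_1,\dots,T_r\in\mathcal T$ with $1\le r\le k$.

Complementing all sets exchanges (D) and (U). Without the bound on $r$, these are essentially the conditions used for minimization in [18, Theorem 2.2].

**Theorem 2.** *Let $\mu$ be log-supermodular with support $\mathcal C$, and let $\mathcal G\subseteq\mathcal C$ have order $(d,k)$. Let $0<\eta<1$ and*
$$\lambda=\left(8N^k/\eta\right)^{2k}.$$
*Then the members of $\mathcal G$ that lie in no $d$-cylinder of weight at most $\lambda\mu(\mathcal G)$ have total weight at most $\eta\,\mu(\mathcal G)$.*

In all our examples $k=O(d\log n)$. For fixed $d$, this gives $\lambda=2^{O(\log^3n)}\eta^{-O(\log n)}$.

To *sample from* a nonempty family $\mathcal H\subseteq\mathcal C$ is to output each $S\in\mathcal H$ with probability $\mu(S)/\mu(\mathcal H)$.

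**Corollary 3.** *Let $\mu$ be log-supermodular with support $\mathcal C$, and let $\mathcal G\subseteq\mathcal C$ be a family of order $(d,k)$, given by a membership oracle. Suppose that oracles return the weights of $d$-cylinders and samples from the nonempty ones. For $0<\varepsilon<1$, let*
$$\lambda=(128N^k/\varepsilon)^{2k},\qquad M=\lceil32N\lambda/\varepsilon^2\rceil.$$
*Then, with at most $N$ weights, $M$ samples and a number of further operations polynomial in $M$, one can*

*(i) estimate $\mu(\mathcal G)$ within a factor $1\pm\varepsilon$, with probability at least $3/4$;*

*(ii) sample from $\mathcal G$, if it is nonempty, within total variation distance $\varepsilon$.*

*For a parity family one may take $d=1$ and $\lambda=K(n)$, so that $M=2^{O(\log^3n)}/\varepsilon^2$.*

## 3. Previous Work and Applications

We first identify families of small order.

**Lemma 4.** *Every parity family on a groundset of size $n$ has order $(1,\lfloor\log_2(n+2)\rfloor)$.*

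The proof is in Section 4. A *polynomial of degree at most $d$* over an abelian group $\Gamma$ is a set function
$$P(S)=\sum_{A\subseteq S,\ |A|\le d}c_A,\qquad c_A\in\Gamma .$$

**Lemma 5.** *For such a polynomial and any lattice family $\mathcal C$, the family $\mathcal G=\{S\in\mathcal C:P(S)\ne0\}$ has order $(d,k)$ with $k=\lfloor\log_2((n+1)^d+2)\rfloor$.*

**Proof.** For $S\subseteq V$, let $\hat S=\{A\subseteq S:|A|\le d\}$. The map $S\mapsto\hat S$ preserves intersections, and $|\hat V|\le(n+1)^d$. The family
$$\hat{\mathcal G}=\Big\{Y\subseteq\hat V:\sum_{A\in Y}c_A\ne0\Big\}$$
is a parity subfamily of $2^{\hat V}$, because the sum is a modular function of $Y$.

Let $S$ and $\mathcal T$ be as in (D). The sets $\hat T$ with $T\in\mathcal T$ have union $\hat S\in\hat{\mathcal G}$. By Lemma 4, an intersection of at most $k$ of them lies in $\hat{\mathcal G}$. The corresponding intersection of members of $\mathcal T$ lies in $\mathcal G$. This proves (D). Since $S\mapsto P(V\setminus S)$ is also a polynomial of degree at most $d$, (U) follows. ∎

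Theorem 2 therefore gives a bound of Schwartz–Zippel type for log-supermodular measures. If $P$ does not vanish on the whole support, then the sets with $P\ne0$ weigh at least $1/\lambda$ times as much as the lightest nonempty $d$-cylinder.

Congruences are covered by a standard device. Let $m$ be a power of a prime $p$, and let $a_i,r\in\{0,\dots,m-1\}$. Put $x=\sum_{i\in S}a_i$. By Lucas' theorem, $\binom{x+m-1-r}{m-1}$ is nonzero modulo $p$ exactly when $x\equiv r\pmod m$. This number is the coefficient of $z^{m-1}$ in
$$(1+z)^{m-1-r}\prod_{i\in S}\Big(1+\big((1+z)^{a_i}-1\big)\Big),$$
so it is a polynomial in $S$ of degree at most $m-1$. Multiplying $t$ such polynomials over $\mathbb Z_p$, we see that Lemma 5 applies to $t$ simultaneous congruences modulo $m$, with $d=t(m-1)$. These are the constraints studied in [18].

Mizutani [17, Lemmas 3.1 and 3.3] proves the following for the complement $\mathcal F$ of a $d$-hierarchical lattice, such as a union of $d$ lattice families. Every $S\in\mathcal F$ has sets $A\subseteq S$ and $B\subseteq V\setminus S$, of size at most $d$, such that $\mathcal F$ contains all sets between $A$ and $S$ and all sets between $S$ and $V\setminus B$. Hence $\mathcal F\cap\mathcal C$ has order $(d,1)$. For these families and fixed $d$, the bounds in Theorem 2 and Corollary 3 are polynomial.

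We now recover the results on minimization. Let $f$ be submodular on $\mathcal C$, and let $S^*$ minimize $f$ over a family $\mathcal G$ of order $(d,k)$. Apply Theorem 2 with $\mu=e^{-\beta f}$ on $\mathcal C$ and $\eta=2^{-n-1}$. Since $\mu(S^*)\ge2^{-n}\mu(\mathcal G)$, the set $S^*$ lies in a $d$-cylinder $\mathcal Q$ with
$$\exp\big(-\beta\min_{\mathcal Q}f\big)\le\mu(\mathcal Q)\le\lambda\,2^ne^{-\beta f(S^*)}.$$
The factor $\lambda2^n$ is independent of $\beta$, and some $\mathcal Q$ occurs for arbitrarily large $\beta$. Thus $S^*$ minimizes $f$ over $\mathcal Q$. This is [7, Theorem 1] for parity families and [17, Theorem 2.1] for complements of hierarchical lattices. For congruences, it is the characterization underlying the algorithm of [18].

We are not aware of an earlier version of these characterizations at finite temperature. Karger [13] obtained relative approximations for rare cut events in network reliability. His method uses the polynomial bound on the number of near-minimum global cuts, which has no counterpart for general submodular functions. Chang [2] proved Littlewood–Offord inequalities for Ising models. These show that point probabilities of linear forms are small. Theorem 1 instead describes what must happen when a point probability is close to 1.

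**Corollary 6.** *Let $X$ be a random set whose law is log-supermodular. Let $a_1,\dots,a_n,q$ belong to an abelian group, and write $a(S)=\sum_{i\in S}a_i$. Suppose that $\Pr[a(X)\ne q]\le\varepsilon<1/K(n)$. Then $V$ can be partitioned into sets $V_0,V_1,D_1,\dots,D_r$, where $V_0$ and $V_1$ may be empty, such that*

*(i) $a(V_1)=q$, and $a(D_i)=0$ for all $i$;*

*(ii) with probability at least $1-K(n)\varepsilon$, the set $X$ is the union of $V_1$ and some of the $D_i$.*

**Proof.** The members $S$ of the support with $a(S)\ne q$ form a parity family. Theorem 1 gives a lattice family $\mathcal L$, of probability at least $1-K(n)\varepsilon>0$, on which $a(S)=q$. Take a maximal chain $S_0\subset\dots\subset S_r$ in $\mathcal L$. Put $V_1=S_0$, $V_0=V\setminus S_r$ and $D_i=S_i\setminus S_{i-1}$. Then (i) holds.

Every $S\in\mathcal L$ lies between $S_0$ and $S_r$. Moreover, $(S\cup S_{i-1})\cap S_i$ belongs to $\mathcal L$, so it equals $S_{i-1}$ or $S_i$. Hence $S$ either contains $D_i$ or is disjoint from it, which gives (ii). ∎

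### 3.1. Symmetric Weights and Families

Suppose now that $\mu$ is positive on $2^V$ and *symmetric*, meaning that $\mu(S)=\mu(V\setminus S)$ for all $S$. A parity subfamily of $2^V$ is *proper* if it is closed under complementation and does not contain $\emptyset$. The $T$-odd sets, for $|T|$ even, are an example. Gabow, Goemans and Williamson [6] showed that a Gomory–Hu tree [9] displays a minimum cut in every proper family. At finite temperature, a minimum spanning tree plays a similar role.

Let $\rho(a,b)=\mu(\mathcal C_{ab})=\mu(\mathcal C_{ba})$, and let $H$ be a minimum spanning tree of the complete graph on $V$ with lengths $\rho$. The *shores* of an edge $e$ of $H$ are the vertex sets of the two components of $H-e$.

**Theorem 7.** *Let $\mu$ be positive, symmetric and log-supermodular, and let $\mathcal G$ be a nonempty proper family. Let $F$ be the set of edges of $H$ whose shores belong to $\mathcal G$. Then $F\ne\emptyset$ and*
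$$\frac1{K(n)}\max_{e\in F}\rho(e)\le\mu(\mathcal G)\le2\sum_{e\in F}\rho(e).$$

**Proof.** The family $2^V\setminus\mathcal G$ is closed under complementation. Since $\emptyset\notin\mathcal G$, it is also closed under disjoint union.

Let $D$ be a component of the forest $(V,F)$. Then $V\setminus D$ is a disjoint union of shores of edges outside $F$, so $D\notin\mathcal G$. Hence no union of such components is in $\mathcal G$. Every member of $\mathcal G$ therefore separates the ends of an edge of $F$. This shows that $F\ne\emptyset$ and gives the upper bound.

Now let $e\in F$ have shore $S$. By Theorem 1, there are $a\in S$ and $b\notin S$ with $\rho(a,b)\le K(n)\mu(\mathcal G)$. Since $H$ is a minimum spanning tree, $\rho(e)\le\rho(a,b)$. ∎

Consider a ferromagnetic Ising model with spins $\sigma_v=\pm1$ and no external field. For every nonempty even set $T$, Theorem 7 estimates $1-\mathbb E\prod_{v\in T}\sigma_v$ within a factor $2^{O(\log^3n)}$. The estimate is the largest value of $1-\mathbb E\,\sigma_a\sigma_b$ over the edges $ab$ of the $T$-join contained in $H$.

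## 4. Proofs

We begin with Lemma 4. The following inclusion–exclusion property is a variant of [7, Claim 11.2].

**Lemma 8.** *Let $\mathcal G$ be a parity subfamily of a lattice family $\mathcal C$, and let $A_1,\dots,A_m\in\mathcal C$ with $m\ge1$. Suppose that $\bigcap_{i\in I}A_i\notin\mathcal G$ for every nonempty proper subset $I$ of $\{1,\dots,m\}$. Then*
$$A_1\cup\dots\cup A_m\in\mathcal G\iff A_1\cap\dots\cap A_m\in\mathcal G .$$

**Proof.** We use induction on $m$, the case $m=1$ being trivial. Let $m\ge2$ and $A=A_1\cup\dots\cup A_{m-1}$. By induction $A\notin\mathcal G$, and by assumption $A_m\notin\mathcal G$. Hence $A\cup A_m\in\mathcal G$ if and only if $A\cap A_m\in\mathcal G$.

The set $A\cap A_m$ is the union of the $m-1$ sets $A_i\cap A_m$ with $i<m$, and these sets satisfy the hypothesis of the lemma. By induction, their union is in $\mathcal G$ if and only if their intersection $A_1\cap\dots\cap A_m$ is. ∎

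The next argument is a shattering argument in the manner of Sauer [20]. Kahn, Linial and Samorodnitsky [12] proved a related logarithmic bound for the cardinality of a union.

**Proof of Lemma 4.** Complementing all sets turns a parity family into a parity family, so it suffices to prove (D).

Let $S$ and $\mathcal T$ be as in (D) with $d=1$. Then $\mathcal T$ is nonempty and its union is $S\in\mathcal G$. By Lemma 8, some intersection of members of $\mathcal T$ lies in $\mathcal G$. Choose $T_1,\dots,T_r\in\mathcal T$ with $T_1\cap\dots\cap T_r\in\mathcal G$ and $r\ge1$ as small as possible.

Let $J$ be a nonempty proper subset of $\{1,\dots,r\}$, and put $R=\bigcap_{j\in J}T_j$. By the minimality of $r$, we have $R\notin\mathcal G$, and the sets $R\cap T_i$ with $i\notin J$ satisfy the hypothesis of Lemma 8. Their intersection is in $\mathcal G$, so their union is in $\mathcal G$ and therefore differs from $R$. Thus some element of $V$ belongs to $T_j$ precisely for the indices $j\in J$.

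Different sets $J$ give different elements, so $2^r-2\le n$. ∎

We next construct the coupling. Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$. A *rule* is a sequence $p=(p_1,\dots,p_n)$ in which $p_i$ is a measurable function of $U_1,\dots,U_{i-1}$ with values in $[0,1]$. A rule defines a random set and two random numbers:
$$X(p)=\{i:U_i<p_i\},\qquad \pi(p)=\prod_{i\in X(p)}p_i\prod_{i\notin X(p)}(1-p_i),\qquad w(p)=\frac{\mu(X(p))}{\pi(p)}.$$
Note that $\pi(p)>0$. The coordinatewise minimum $p\wedge p'$ and maximum $p\vee p'$ of two rules are again rules.

This is the Knothe coupling. Gozlan, Roberto, Samson and Tetali [10] used coordinatewise monotone couplings to prove the four functions theorem [1], and Lehec [16] used adapted controls to prove functional inequalities in the Gaussian setting. We need a form of the idea that holds for each outcome separately, so that it can be iterated.

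**Lemma 9.** *Let $\mu$ be log-supermodular with support $\mathcal C$.*

*(i) For every rule $p$, every nonempty $\mathcal H\subseteq\mathcal C$ and every $\theta>0$,*
$$\Pr\big[X(p)\in\mathcal H\text{ and }w(p)\ge\theta\,\mu(\mathcal H)\big]\le1/\theta .$$

*(ii) For every nonempty $\mathcal H\subseteq\mathcal C$, there is a rule $p$ such that $X(p)$ is a sample from $\mathcal H$ and, for every outcome, $X(p)\in\mathcal H$ and $w(p)=\mu(\mathcal H)$.*

*(iii) For any two rules and every outcome, $X(p\wedge p')=X(p)\cap X(p')$, $X(p\vee p')=X(p)\cup X(p')$, and*
$$w(p)\,w(p')\le w(p\wedge p')\,w(p\vee p').$$

**Proof.** (i) Fix $S\subseteq V$. With the convention $0/0=0$, put
$$Z_i=\frac{\mathbf 1[U_i<p_i]}{p_i}\quad(i\in S),\qquad Z_i=\frac{\mathbf 1[U_i\ge p_i]}{1-p_i}\quad(i\notin S).$$
Then $\mathbf 1[X(p)=S]/\pi(p)=Z_1\cdots Z_n$. Each $Z_i$ depends only on $U_1,\dots,U_i$, and $\mathbb E[Z_i\mid U_1,\dots,U_{i-1}]\le1$. Hence the product has expectation at most 1. Multiplying by $\mu(S)$ and summing over $S\in\mathcal H$ gives
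$$\mathbb E\big[w(p)\,\mathbf 1[X(p)\in\mathcal H]\big]\le\mu(\mathcal H).$$
Markov's inequality now gives (i).

(ii) Let $p_i$ be the probability that a sample from $\mathcal H$ contains $i$, given that it agrees with the decisions already made on $1,\dots,i-1$. Each decision taken has positive conditional probability, so this is well defined and $X(p)\in\mathcal H$. By the chain rule, $X(p)$ is a sample from $\mathcal H$ and $\pi(p)=\mu(X(p))/\mu(\mathcal H)$.

(iii) The two identities are immediate. The $i$-th factor of $\pi(p)$ depends only on the numbers $p_i$ and $U_i$. Passing from $p_i,p_i'$ to their minimum and maximum merely reorders the two thresholds. Hence $\pi(p)\pi(p')=\pi(p\wedge p')\pi(p\vee p')$, and the inequality follows from (1). ∎

The division into two cases in the next proof corresponds to Lemmas 11 and 13 of [7]. A random member of $\mathcal G$ takes the place of the optimal set.

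**Proof of Theorem 2.** We may assume that $\mathcal G\ne\emptyset$. Put $g=\mu(\mathcal G)$ and $\theta=8N^k/\eta$, so that $\lambda=\theta^{2k}$.

By Lemma 9(ii), choose a rule $s$ for $\mathcal G$ and a rule $t_{\mathcal Q}$ for each nonempty $d$-cylinder $\mathcal Q$. All these rules use the same variables $U_1,\dots,U_n$. Write $S=X(s)$ and $W_{\mathcal Q}=X(t_{\mathcal Q})$. For every outcome,
$$S\in\mathcal G,\qquad w(s)=g,\qquad W_{\mathcal Q}\in\mathcal Q,\qquad w(t_{\mathcal Q})=\mu(\mathcal Q).$$
Since $S$ is a sample from $\mathcal G$, we must show that, with probability at least $1-\eta$, it lies in a $d$-cylinder of weight at most $\lambda g$.

Consider any fixed sequence $\mathcal Q_1,\dots,\mathcal Q_r$ of nonempty $d$-cylinders with $1\le r\le k$. Define the rules
$$p^{(0)}=s,\qquad p^{(j)}=p^{(j-1)}\wedge t_{\mathcal Q_j},\qquad u^{(j)}=p^{(j-1)}\vee t_{\mathcal Q_j}\qquad(1\le j\le r). \tag{3}$$
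Associate with the sequence the two events
$$X(p^{(r)})\in\mathcal G\ \text{ and }\ w(p^{(r)})\ge\theta g, \tag{4}$$
$$X(u^{(r)})\in\mathcal Q_r\ \text{ and }\ w(u^{(r)})\ge\theta\,\mu(\mathcal Q_r). \tag{5}$$
Associate with it also the two events obtained by exchanging $\wedge$ and $\vee$ in (3).

By Lemma 9(i), each event has probability at most $1/\theta$. There are at most $N+\dots+N^k\le2N^k$ sequences. Hence, with probability at least $1-8N^k/\theta=1-\eta$, none of these events occurs for any sequence.

Fix such an outcome. Suppose, for a contradiction, that every $d$-cylinder containing $S$ has weight greater than $\lambda g$. For each such cylinder $\mathcal Q$, Lemma 9(iii) gives
$$w(s\wedge t_{\mathcal Q})\,w(s\vee t_{\mathcal Q})\ge g\,\mu(\mathcal Q)>(\theta^kg)^2 .$$
Call a cylinder $\mathcal Q$ containing $S$ *low* if $w(s\wedge t_{\mathcal Q})>\theta^kg$, and *high* if $w(s\vee t_{\mathcal Q})>\theta^kg$. Every $d$-cylinder containing $S$ is low or high.

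Below, $A$ ranges over the subsets of $S$ and $B$ over the subsets of $V\setminus S$, both of size at most $d$. Either every $A$ has a $B$ for which $\mathcal C_{AB}$ is low, or every $B$ has an $A$ for which $\mathcal C_{AB}$ is high. Indeed, if $A_0$ violated the first statement and $B_0$ the second, then $\mathcal C_{A_0B_0}$ would be neither low nor high.

*Case 1. Every $A$ has a $B$ for which $\mathcal C_{AB}$ is low.*

The sets $S\cap W_{\mathcal Q}$, with $\mathcal Q$ low, belong to $\mathcal C$ and satisfy the hypothesis of (D). Hence there are low cylinders $\mathcal Q_j=\mathcal C_{A_jB_j}$, for $1\le j\le r$ with $r\le k$, such that the rules (3) satisfy
$$X(p^{(r)})=S\cap W_{\mathcal Q_1}\cap\dots\cap W_{\mathcal Q_r}\in\mathcal G .$$

The set $X(u^{(j)})$ is the union of $W_{\mathcal Q_j}$ and a subset of $S$. It contains $A_j$ because $W_{\mathcal Q_j}$ does. It is disjoint from $B_j$ because both $W_{\mathcal Q_j}$ and $S$ are. Thus $X(u^{(j)})\in\mathcal Q_j$.

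The event (5) does not occur for the sequence $\mathcal Q_1,\dots,\mathcal Q_j$, so $w(u^{(j)})<\theta\mu(\mathcal Q_j)$. By Lemma 9(iii),
$$w(p^{(j-1)})\,\mu(\mathcal Q_j)\le w(p^{(j)})\,w(u^{(j)})\le w(p^{(j)})\,\theta\,\mu(\mathcal Q_j).$$
Therefore $w(p^{(j)})\ge w(p^{(j-1)})/\theta$. Since $\mathcal Q_1$ is low, $w(p^{(1)})>\theta^kg$, and so
$$w(p^{(r)})>\theta^{k-(r-1)}g\ge\theta g .$$
The event (4) thus occurs for $\mathcal Q_1,\dots,\mathcal Q_r$, a contradiction.

*Case 2. Every $B$ has an $A$ for which $\mathcal C_{AB}$ is high.*

Apply (U) to the sets $S\cup W_{\mathcal Q}$ with $\mathcal Q$ high, and exchange $\wedge$ and $\vee$ in (3). Now $X(u^{(j)})$ is the intersection of $W_{\mathcal Q_j}$ with a superset of $S$. It contains $A_j$ because both of these sets do, and it is disjoint from $B_j$ because $W_{\mathcal Q_j}$ is. So again $X(u^{(j)})\in\mathcal Q_j$, and the inequalities of Case 1 give the same contradiction. ∎

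Theorem 2 leaves out a small part of $\mathcal G$. For $d=1$ we can cover all of $\mathcal G$, because the complement of a 1-cylinder is a lattice family.

**Proof of Theorem 1.** Let $\lambda=(9(n+1)^{2\ell})^{2\ell}$. This is the value in Theorem 2 for $d=1$, $k=\ell$ and $\eta=8/9$.

Start with $\mathcal L=\mathcal C$, and repeat the following step while $\mathcal G\cap\mathcal L\ne\emptyset$. The restriction of $\mu$ to the lattice family $\mathcal L$ is log-supermodular, and $\mathcal G\cap\mathcal L$ is a parity subfamily of $\mathcal L$. By Lemma 4 and Theorem 2, there is a 1-cylinder $\mathcal Q$ that meets $\mathcal G\cap\mathcal L$ and satisfies
$$\mu(\mathcal Q\cap\mathcal L)\le\lambda\,\mu(\mathcal G\cap\mathcal L)\le\lambda\,\mu(\mathcal G).$$
Replace $\mathcal L$ by $\mathcal L\setminus\mathcal Q$. Either this family is empty, or it is obtained from $\mathcal L$ by imposing one condition of the form "$a\notin S$", "$b\in S$" or "$a\in S\Rightarrow b\in S$". In each case it is a lattice family.

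No cylinder is chosen twice, so there are at most $(n+1)^2$ steps. At the end, $\mathcal G\cap\mathcal L=\emptyset$ and
$$\mu(\mathcal C\setminus\mathcal L)\le(n+1)^2\lambda\,\mu(\mathcal G)=K(n)\,\mu(\mathcal G).$$

Every $S\in\mathcal G$ lies in a deleted cylinder $\mathcal C_{AB}$, and $\mathcal C_{AB}\subseteq\mathcal C\setminus\mathcal L$. If $S\notin\{\emptyset,V\}$, we can enlarge $A$ and $B$ to singletons in $S$ and $V\setminus S$ respectively. This does not increase the weight of the cylinder. ∎

## 5. Algorithmic Implications

The algorithm samples from all cylinders and corrects for multiple coverage, as in the estimators of Karp, Luby and Madras [14] and of Veach and Guibas [21]. It does not need to know which cylinders cover $\mathcal G$ efficiently.

**Proof of Corollary 3.** Let $N'\le N$ be the number of nonempty $d$-cylinders. For $S\in\mathcal C$, put
$$h(S)=\Big(\sum_{\mathcal Q\ni S}\frac1{\mu(\mathcal Q)}\Big)^{-1},$$
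where the sum is over the $d$-cylinders containing $S$. There is at least one, namely $\mathcal C$ itself.

Choose a nonempty cylinder uniformly at random, and take a sample $X$ from it. Then $\Pr[X=S]=\mu(S)/(N'h(S))$. Hence
$$Y=N'h(X)\,\mathbf 1[X\in\mathcal G]$$
satisfies $\mathbb E[Y\,\mathbf 1[X=S]]=\mu(S)$ for each $S\in\mathcal G$. In particular, $\mathbb EY=g$, where $g=\mu(\mathcal G)$. Draw $M$ independent copies $(X_i,Y_i)$. If $\mathcal G$ is empty, all $Y_i$ vanish, so assume that $g>0$.

Call $S\in\mathcal G$ *good* if it lies in a $d$-cylinder of weight at most $\lambda g$. If $X$ is good, then $Y\le N\lambda g$. By Theorem 2 with $\eta=\varepsilon/16$, the other members of $\mathcal G$ have total weight at most $\varepsilon g/16$. For a parity family and $\lambda=K(n)$, all members are good by Theorem 1.

(i) Output the average of the $Y_i$. Write $Y=Y'+Y''$, where $Y'=Y\,\mathbf 1[X\text{ is good}]$. Then
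$$(1-\varepsilon/16)g\le\mathbb EY'\le g,\qquad \operatorname{Var}Y'\le N\lambda g^2,\qquad \mathbb EY''\le\varepsilon g/16 .$$
By Chebyshev's inequality, the average of the $Y_i'$ differs from its mean by more than $\varepsilon g/2$ with probability at most $4N\lambda/(M\varepsilon^2)\le1/8$. By Markov's inequality, the average of the $Y_i''$ exceeds $\varepsilon g/2$ with probability at most $1/8$. If neither happens, the output is within $\varepsilon g$ of $g$.

(ii) Output $X_i$ with probability proportional to $Y_i$, and fail if all $Y_i$ vanish. Let $S$ be good. Jensen's inequality, applied to $Y_2+\dots+Y_M$, shows that $S$ is output with probability
$$M\,\mathbb E\left[\frac{Y_1\mathbf 1[X_1=S]}{Y_1+\dots+Y_M}\right]\ge\frac{M\mu(S)}{N\lambda g+(M-1)g}\ge\Big(1-\frac{N\lambda}M\Big)\frac{\mu(S)}g .$$
The total variation distance is therefore at most $\varepsilon/16+N\lambda/M\le\varepsilon$. ∎

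Approximate oracles are enough. Suppose that the weights are known within a factor $1\pm\gamma$, and that the samples are within total variation distance $\gamma/M$. With probability at least $1-\gamma$, the samples can be coupled to equal exact ones, and each $Y_i$ then changes by at most a factor $1\pm\gamma$. The errors and the failure probability increase by $O(\gamma)$.

For parity families, the oracles solve special cases of the problem itself, since each 1-cylinder is a parity subfamily of $\mathcal C$. Thus, up to quasi-polynomial time, approximate counting and sampling over all parity subfamilies of $\mathcal C$ are equivalent to the same tasks over its 1-cylinders. Those tasks may be difficult. For ferromagnetic Ising models with arbitrary fields, approximating the total weight is equivalent to approximately counting independent sets in bipartite graphs [8]. In planar graphs without a field, however, the oracles can be implemented.

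Write $\delta(S)$ for the set of edges with exactly one end in $S$.

**Corollary 10.** *Let $\mu(S)=\prod_{e\in\delta(S)}y_e$, where $(V,E)$ is a connected planar graph and the $y_e\in(0,1]$ are rational. Let $\mathcal G\subseteq2^V$ be a parity family given by a membership oracle, or a family defined by a fixed number of linear congruences modulo a fixed prime power. Then tasks (i) and (ii) of Corollary 3 can be carried out by a randomized algorithm in time $2^{O(\log^3n)}\varepsilon^{-O(\log n)}$ times a polynomial in the input size.*

**Proof.** Cut functions are submodular, so $\mu$ is log-supermodular. By Section 3, $\mathcal G$ has order $(d,O(\log n))$ with $d$ fixed. It remains to implement the oracles.

For a planar graph and arbitrary rational numbers $\alpha_e$, the sum
$$\sum_{S\subseteq V}\ \prod_{e\in\delta(S)}\alpha_e \tag{6}$$
can be computed in polynomial time by the Pfaffian method [4, 15]. We can require some edges to lie outside the cut by setting their $\alpha_e$ to zero. We can require a set $F$ of edges to lie in the cut by multiplying their $\alpha_e$ by a variable $z$ and finding the coefficient of $z^{|F|}$ by interpolation.

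Consider a cylinder $\mathcal C_{AB}$ with $A\cup B\ne\emptyset$, and fix $v\in A\cup B$. For each other $u\in A\cup B$, choose a path $P_u$ from $v$ to $u$. The cylinder prescribes whether $u$ and $v$ lie on the same side of the cut, and the indicator of this condition is
$$\tfrac12\big(1\pm(-1)^{|\delta(S)\cap P_u|}\big).$$
Each cut that satisfies all these conditions has exactly one shore in $\mathcal C_{AB}$. Expanding the product of the indicators expresses $\mu(\mathcal C_{AB})$ as a combination of at most $2^{2d}$ sums (6), with $\alpha_e=\pm y_e$.

The same computation works when some edges are required to lie in or outside the cut. We can therefore sample the cut one edge at a time and return the appropriate shore. If $A=B=\emptyset$, there are no path conditions, and we return either shore with equal probability. ∎

## 6. Positively Associated Measures

A probability measure on $2^V$ is *positively associated* if any two increasing functions have nonnegative covariance. Log-supermodular measures have this property [5]. It is not enough for Theorem 1, even for the family of odd sets.

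**Proposition 11.** *For every odd $n$, there is a positively associated random set $X\subseteq V$ such that each element belongs to $X$ with probability at least $1/2$, and*
$$\Pr[\,|X|\text{ is odd}\,]=\Pr[X=V]=2^{-(n+1)/2}.$$

**Proof.** Write $n=2m-1$, and let $y_1,\dots,y_m$ be independent fair bits. Put $P_j=y_1\cdots y_j$ and, for $2\le j\le m$, put $z_j=\max(P_{j-1},y_j)$. Let $X$ have incidence vector $(y_1,\dots,y_m,z_2,\dots,z_m)$. Its coordinates are increasing functions of independent variables, so $X$ is positively associated [3]. Each coordinate has mean at least $1/2$.

Since $z_j-y_j=P_{j-1}-P_j$,
$$|X|\equiv y_1+\sum_{j=2}^m(P_{j-1}-P_j)\equiv P_m\pmod2 .$$
So $|X|$ is odd exactly when all $y_j$ equal 1, that is, when $X=V$. ∎

In this example, every 1-cylinder containing the odd set $V$ has probability at least $1/2$, while the odd sets have exponentially small probability.

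For log-supermodular measures, we know no example in which the factor in Theorem 1 must grow with $n$. It cannot be less than 2. To see this, include each element independently with probability $n^{-1/2}$, let $\mathcal G$ be the family of even sets, and take $S=\emptyset$. As $n$ grows, $\mu(\mathcal G)$ tends to $1/2$, while the weight of every 1-cylinder containing $S$ tends to 1. Whether $K(n)$ can be replaced by a polynomial, or even by a constant, remains open. A polynomial bound would make the reduction in Corollary 3 polynomial for all parity families.
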